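# Bregman Douglas–Rachford Splitting Converges Unconditionally Only for Quadratic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the kernels for which the Bregman Douglas–Rachford splitting method (BDRS) converges unconditionally. Among $C^4$ Legendre functions in dimension at least four, they are exactly the quadratic ones. For every other kernel we construct an open set of consistent convex feasibility problems, and an open set of initial points, for which the iterates and their ergodic averages stay away from the solution set. The same examples work for all step sizes and all relaxation parameters in $[0,2]$, and they can be placed in any ball on which the kernel is not quadratic. The failure extends to the Bregman version of every fixed-coefficient resolvent splitting whose Euclidean version converges to a linearly encoded primal–dual solution, whatever its memory and its number of resolvent calls. On nearly parallel sets all these methods follow one differential equation, and every nonquadratic kernel admits a resonance that feeds energy into this equation.

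## 1 The Bregman Douglas–Rachford Splitting Method

Let $A$ and $B$ be maximal monotone operators on $\mathbb R^d$. Ma, Xiao and Zhao [11] introduced BDRS for the problem

$$\text{find } x \text{ such that } 0\in A(x)+B(x). \tag{1.1}$$

The method depends on a Legendre function $h$, called the kernel, through the Bregman resolvents $J^h_{\gamma A}=(\nabla h+\gamma A)^{-1}\circ\nabla h$ of [4]. With step sizes $\gamma_k>0$ and relaxation parameters $\theta_k\in[0,2]$, it reads

$$x^k:=J^h_{\gamma_kB}(z^k), \tag{1.2a}$$

$$y^k:=J^h_{\gamma_kA}\circ\nabla h^*\big(2\nabla h(x^k)-\nabla h(z^k)\big), \tag{1.2b}$$

$$\nabla h(z^{k+1}):=\nabla h(z^k)+\theta_k\big(\nabla h(y^k)-\nabla h(x^k)\big). \tag{1.2c}$$

BDRS proper has $\gamma_k\equiv\gamma$ and $\theta_k\equiv1$, while $\theta_k\equiv2$ gives the Peaceman–Rachford variant. We say that BDRS *converges unconditionally* for $h$ if $x^k$ tends to a solution along every well-defined orbit, whenever (1.1) has a solution in $\operatorname{int}\operatorname{dom}h$. We write $\mathbb I_C$ for the indicator function of $C$, and $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

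Convergence has been studied mainly for the entropy kernel with marginal constraints. In that setting BDRS coincides with the one-sweep version of IPOT [18], as observed in [3]. Ma [10] proved convergence for matrix scaling when the cross-ratios of the matrix are small. Ma [9] then found a $36\times6$ matrix with a six-cycle, lifted it to optimal transport, and asked for the minimal requirements that guarantee global convergence. Lemley [7] enlarged the range of cross-ratios covered by [10] and found attracting cycles of sizes $4\times3$ and $3\times4$. Hou and Toh [6] proved convergence for optimal transport from a feasible point and a zero multiplier, provided that the step size is sufficiently small.

These results leave room for a general theory. The counterexamples use the entropy at matrices whose entries span many orders of magnitude. A better conditioned kernel, under-relaxation, averaging, or a different arrangement of the resolvents might therefore restore convergence. We show that none of these does.

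**Theorem 1.1.** *Let $d\ge4$, and let $h$ be a Legendre function on $\mathbb R^d$ that is $C^4$ on $\operatorname{int}\operatorname{dom}h$. Then BDRS converges unconditionally for $h$ if and only if $h$ is a quadratic polynomial.*

*If $h$ is not quadratic, there are polytopes $C_A,C_B\subset\operatorname{int}\operatorname{dom}h$ with $(\operatorname{int}C_A)\cap C_B\neq\emptyset$, a nonempty open set of initial points, and $\delta>0$ with the following property. For each convex $f:\mathbb R^d\to\mathbb R$ there is $\gamma_f>0$, equal to $\infty$ when $f=0$, such that for*

$$A=\partial f+\partial\mathbb I_{C_A},\qquad B=\partial\mathbb I_{C_B},$$

*all $\gamma_k\in(0,\gamma_f)$ and all $\theta_k\in[0,2]$, iteration (1.2) is well defined, and $x^k,y^k$ remain at distance at least $\delta$ from $C_A\cap C_B$. If $\sum_k\theta_k=\infty$, their $\theta$-weighted averages eventually do so as well.*

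Thus the small-step theorem of [6] has no counterpart for general linear programs with arbitrary initialization. Theorem 1.1 is a special case of a result on splitting schemes, which we state next.

## 2 BDRS as an Admissible Splitting Scheme

We use a matrix description of resolvent splittings, in the spirit of the Euclidean frameworks in [13, 15]. A *scheme* has a state $\zeta\in(\mathbb R^d)^n$ and makes $s$ resolvent calls per iteration. It is specified by a vector $\sigma\in\{\pm1\}^s$ containing both signs and by real matrices $P,M,U,V$. The matrix $M$ is $s\times s$ and lower triangular, with positive diagonal. These matrices act blockwise on tuples of vectors. One iteration $\zeta\mapsto\mathcal T\zeta$ is defined by

$$\xi_i=\nabla h(x_i),\qquad g_i\in\begin{cases}A(x_i),&\sigma_i=1,\\ B(x_i),&\sigma_i=-1,\end{cases}\qquad \xi=P\zeta-Mg,\qquad \mathcal T\zeta=U\zeta-Vg. \tag{2.1}$$

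The $i$-th row of the third equation is

$$\xi_i+M_{ii}g_i=\iota_i:=(P\zeta)_i-\sum_{l<i}M_{il}g_l .$$

Hence $x_i$ is the value at $\nabla h^*(\iota_i)$ of a Bregman resolvent with step size $M_{ii}$. Every iteration built from Bregman resolvents and fixed linear combinations in the mirror coordinates $\nabla h(x)$ has this form.

**Definition 2.1.** A scheme is *admissible* if it has the following two properties.

- **(A1)** There are $b,c\in\mathbb R^n$ with $Pb=\mathbf 1$, $Ub=b$, $Pc=M\sigma$ and $Uc-V\sigma=c$.
- **(A2)** For $d=1$, $h(x)=x^2/2$, and every solvable problem (1.1), each orbit of $\mathcal T$ converges to a state $bx+cq$ with $q\in A(x)$ and $-q\in B(x)$.

Condition (A1) says that each primal–dual solution $(x,q)$ is encoded by the fixed point $b\nabla h(x)+cq$, at which all calls return $x$. Condition (A2) asks only that the method work on the Euclidean line.

BDRS is admissible by [8], with $n=1$ and

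$$\sigma=\begin{pmatrix}-1\\1\end{pmatrix},\quad P=\begin{pmatrix}1\\1\end{pmatrix},\quad M=\gamma\begin{pmatrix}1&0\\2&1\end{pmatrix},\quad U=1,\quad V=\gamma(1,1),\quad b=1,\quad c=-\gamma .$$

So is the Bregman ADMM of [6], whose multiplier is corrected by $\nabla h(x)-\nabla h(y)$, for multiplier steps in $(0,(1+\sqrt5)/2)$ [5]. Another example is the Chambolle–Pock method [2] with identity coupling, written through resolvents of $A$ and $B$.

We allow relaxation:

$$\zeta^{k+1}=\zeta^k+\theta_k(\mathcal T\zeta^k-\zeta^k),\qquad \theta_k\in[0,\bar\theta], \tag{2.2}$$

where $\bar\theta=2$ if $n=1$ and $\bar\theta=1$ otherwise. Let $x_i^k$ be the output of call $i$ at $\zeta^k$, and let $\bar x_i^k=\sum_{l\le k}\theta_lx_i^l/\sum_{l\le k}\theta_l$.

**Theorem 2.2.** *Let $d\ge4$ and fix an admissible scheme. Let $h$ be a Legendre function that is $C^4$, but not a quadratic polynomial, on an open ball $\Omega\subset\operatorname{int}\operatorname{dom}h$. Then there are $\delta>0$, a nonempty open set $\mathcal Z$ of states, and a nonempty set $\mathcal P$ of pairs of compact convex subsets of $\Omega$, open in the Hausdorff metric, with the following properties.*

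*Every $(C_A,C_B)\in\mathcal P$ satisfies $(\operatorname{int}C_A)\cap C_B\ne\emptyset$. For $A=\partial\mathbb I_{C_A}$, $B=\partial\mathbb I_{C_B}$ and $\zeta^0\in\mathcal Z$, every iteration (2.2) is well defined, and*

*(a) $\operatorname{dist}(x_i^k,C_A\cap C_B)\ge\delta$ for all $i$ and $k$;*

*(b) if $\sum_k\theta_k=\infty$, then $\operatorname{dist}(\bar x_i^k,C_A\cap C_B)\ge\delta$ for all $i$ and all large $k$.*

Condition (A2) enters the proof only through the next lemma. Put $\mathbf 1_A=(\mathbf 1+\sigma)/2$ and $\tilde U=U-VM^{-1}P$.

**Lemma 2.3.** *For an admissible scheme, $U^k\to b\ell^\top$ and $\tilde U^k\to c\tilde\ell^\top$, where $\ell^\top b=\tilde\ell^\top c=1$. Moreover,*

$$\kappa_1:=\ell^\top V\mathbf 1_A>0,\qquad \kappa_2:=-\tilde\ell^\top VM^{-1}\mathbf 1_A>0 .$$

*Proof.* We work in the setting of (A2). If $A=B=0$, then $\mathcal T=U$. If $A=B=\partial\mathbb I_{\{0\}}$, then $\mathcal T=\tilde U$. By (A1), $b$ and $c$ are nonzero fixed vectors of these two matrices, so (A2) gives the first assertion. In particular, $1$ is a simple eigenvalue of both matrices, and their other eigenvalues have modulus less than one.

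Let $D=\operatorname{diag}(\mathbf 1_A)$. For $A(x)=\omega x$ and $B=0$ we have $\mathcal T=U-\omega VDP+O(\omega^2)$. This matrix has an eigenvalue $1-\omega\kappa_1+O(\omega^2)$, so $\kappa_1\ge0$. If $\kappa_1=0$, some $\zeta$ satisfies $U\zeta-V\mathbf 1_A=\zeta$. Take $B=0$ and $A=\partial|\cdot-x_0|$, with $x_0$ smaller than all entries of $P\zeta-M\mathbf 1_A$. Then $\zeta$ is a fixed point with $g=\mathbf 1_A$. This contradicts (A2), because every encoded solution has $g=0$.

For $A(x)=x/\omega$ and $B=\partial\mathbb I_{\{0\}}$ we have

$$\mathcal T=U-V(M+\omega D)^{-1}P=\tilde U+\omega VM^{-1}DM^{-1}P+O(\omega^2).$$

Since $DM^{-1}Pc=\mathbf 1_A$, there is an eigenvalue $1-\omega\kappa_2+O(\omega^2)$, so $\kappa_2\ge0$. If $\kappa_2=0$, some $\zeta$ satisfies $\tilde U\zeta+VM^{-1}\mathbf 1_A=\zeta$. Keep $B$, and let $A$ be a sufficiently large multiple of $\partial|\cdot-1|$. Then $\zeta$ is a fixed point with $\xi=\mathbf 1_A$ and $g=M^{-1}(P\zeta-\mathbf 1_A)$. Every encoded solution has $\xi=0$, which is again a contradiction. $\square$

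## 3 The Construction Strategy of Counterexamples

On two nearly parallel subspaces, the Euclidean Douglas–Rachford iteration is close to a slow rotation. Its frequencies are the principal angles, and its dissipation is of second order in these angles; see [1]. We exploit this in three steps.

1. In this section we show that, as the angles tend to zero, every admissible scheme follows the same differential equation.
2. In Section 4 we tune the frequencies so that a prescribed oscillation gains energy. As in [9], symmetry reduces the required motion to a single condition that is linear in the free data.
3. In Section 5 we thicken one subspace into a convex body whose shape confines the oscillation.

### 3.1 Two nearly parallel sets

The set

$$\Omega'=\{x\in\Omega:\ \nabla^2h(x)\succ0,\ \nabla^3h(x)\ne0\}$$

is open and nonempty. Indeed, the homeomorphism $\nabla h$ maps the nonempty open set $\{x\in\Omega:\nabla^3h(x)\neq0\}$ onto a set of positive measure. By Sard's theorem, this open set contains a regular point of $\nabla h$.

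Form (2.1) is preserved by affine changes of $x$. It is also preserved when an affine function is added to $h$, because $Pb=\mathbf 1$ and $Ub=b$. We may therefore place the origin at any point of $\Omega'$ and assume

$$h(0)=0,\qquad\nabla h(0)=0,\qquad\nabla^2h(0)=I. \tag{3.1}$$

Let $T=\nabla^3h(0)$, viewed as a symmetric trilinear form. Let $L$ be a subspace of codimension two, and write $x=(x^\parallel,x^\perp)\in L\times L^\perp$. The origin and $L$ will be chosen in Section 4.

Near the origin, $(p,y)=(\nabla h(x)^\parallel,x^\perp)$ is a coordinate system. Define $C^3$ maps $\chi,\varphi$ by

$$x^\parallel=\chi(p,y),\qquad\nabla h(x)^\perp=\varphi(p,y),$$

and omit the second argument when $y=0$. The matrix $G(p):=\partial_y\varphi(p,0)$ is the Schur complement

$$G(p)=H_{\perp\perp}-H_{\perp\parallel}H_{\parallel\parallel}^{-1}H_{\parallel\perp}=\big((H^{-1})_{\perp\perp}\big)^{-1},\qquad H=\nabla^2h(\chi(p)). \tag{3.2}$$

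By (3.1),

$$\chi(p)=p-\tfrac12T(p,p,\cdot)^\parallel+O(|p|^3),\qquad G(p)=I+T(p,\cdot,\cdot)|_{L^\perp}+O(|p|^2). \tag{3.3}$$

Let $C_B\subset\Omega$ be a small closed ball of $L$ centered at the origin. Let $F:L\to L^\perp$ be linear. Let $\rho:L\to\mathbb R$ be concave with Lipschitz gradient, and suppose that $\{\rho\ge0\}\subset C_B$. For small $\omega>0$, define the compact convex set

$$C_A=\{x:\ |x^\perp-\omega Fx^\parallel|\le\omega\rho(x^\parallel)\}\subset\Omega. \tag{3.4}$$

The resolvent with input $\iota$ is the unique minimizer of $h-\langle\iota,\cdot\rangle$ over $C_A$ or $C_B$.

For $x\in L$ with $\rho(x)>0$ and for $0\ne q\in L^\perp$, put

$$E_1(x,q)=F^\top q+|q|\nabla\rho(x),\qquad E_2(x,q)=Fx+\rho(x)\frac q{|q|}.$$

Every $(x',y')\in C_A$ satisfies $\langle q,y'-\omega Fx'\rangle\le\omega|q|(\rho(x)+\langle\nabla\rho(x),x'-x\rangle)$, with equality at $(x,\omega E_2)$. Hence

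$$(-\omega E_1(x,q),\,q)\in\partial\mathbb I_{C_A}(x,\,\omega E_2(x,q)). \tag{3.5}$$

### 3.2 The limiting differential equation

Consider

$$(\dot p,\dot q)=\Psi(p,q):=\big(E_1(\chi(p),q),\ -G(p)E_2(\chi(p),q)\big) \tag{3.6}$$

on $\mathcal D=\{(p,q):\ q\ne0,\ \rho(\chi(p))>0,\ |(p,q)|<\varepsilon_0\}$. Here $\varepsilon_0$ is a small constant depending only on $h$, $C_B$ and the scheme. The field $\Psi$ is locally Lipschitz.

Set $\kappa=\sqrt{\kappa_1\kappa_2}$ and $\nu=\sqrt{\kappa_2/\kappa_1}$. A state near zero has unique coordinates $(p,q,\eta,\tilde\eta)$ given by

$$\zeta^\parallel=bp+\eta,\qquad\zeta^\perp=b\varphi(p)+\varphi'(p)\eta+\nu cq+\tilde\eta,\qquad\ell^\top\eta=0,\quad\tilde\ell^\top\tilde\eta=0, \tag{3.7}$$

where $\varphi'(p)$ acts on each entry of $\eta$. By Lemma 2.3, there are norms on the spaces of $\eta$ and $\tilde\eta$ in which $U$ and $\tilde U$, respectively, contract by a factor $1-\tau_0<1$.

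**Lemma 3.1.** *For each compact $\mathcal N\subset\mathcal D$ there is $K>0$ such that the following holds for all small $\omega$. Suppose that $(p,q)\in\mathcal N$ and $\|\eta\|,\|\tilde\eta\|\le K\omega$. Let*

$$\zeta^+=\zeta+\theta(\mathcal T\zeta-\zeta+\mathrm{err}),\qquad\theta\in[0,\bar\theta],\quad|\mathrm{err}|\le\omega^2. \tag{3.8}$$

*Then all inputs $\iota_i$ lie in $\operatorname{int}\operatorname{dom}h^*$, and, with constants independent of $\zeta$, $\theta$ and $\omega$,*

$$x_i=\chi(p)+O(\omega),\qquad(p^+,q^+)=(p,q)+\theta\kappa\omega\big(\Psi(p,q)+O(\omega)\big),\qquad\|\eta^+\|,\|\tilde\eta^+\|\le K\omega .$$

*Proof.* The constants in $O(\cdot)$ may depend on $K$, which is fixed at the end. Put $\xi^\circ=(p,\varphi(p))$ and $g^\circ=(0,\nu q)$, so that $\zeta=b\xi^\circ+cg^\circ+O(\omega)$. We prove by induction on $i$ that

$$\xi_i=\xi^\circ+O(\omega),\qquad g_i=\sigma_ig^\circ+O(\omega).$$

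By (A1) and the induction hypothesis, $\iota_i=\xi^\circ+M_{ii}\sigma_ig^\circ+O(\omega)$. This vector lies in $\operatorname{int}\operatorname{dom}h^*$ because $\varepsilon_0$ is small.

If $\sigma_i=-1$, the resolvent equation is solved by $x_i=\chi(\iota_i^\parallel)$, $g_i^\parallel=0$ and $g_i^\perp=(\iota_i^\perp-\varphi(\iota_i^\parallel))/M_{ii}$.

If $\sigma_i=1$, take $(g_i^\parallel,x_i^\perp)$ as the unknown and set

$$\xi_i^\parallel=\iota_i^\parallel-M_{ii}g_i^\parallel,\qquad x_i^\parallel=\chi(\xi_i^\parallel,x_i^\perp),\qquad g_i^\perp=\frac{\iota_i^\perp-\varphi(\xi_i^\parallel,x_i^\perp)}{M_{ii}}.$$

By (3.5) it suffices to solve $(g_i^\parallel,x_i^\perp)=\omega(-E_1,E_2)(x_i^\parallel,g_i^\perp)$. On a small ball of fixed radius about zero, the right side has size and Lipschitz constant $O(\omega)$. The contraction principle gives a solution of size $O(\omega)$.

This completes the induction. Write $E_1,E_2$ for the values at $(\chi(p),q)$. These functions are positively homogeneous in $q$ of degrees one and zero, so

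$$g^\parallel=-\omega\nu\mathbf 1_AE_1+O(\omega^2),\qquad x^\perp=\omega\mathbf 1_AE_2+O(\omega^2).$$

In particular,

$$(\mathcal T\zeta)^\parallel=U\zeta^\parallel+\omega\nu V\mathbf 1_AE_1+O(\omega^2). \tag{3.9}$$

With $p$ held fixed, define the affine map $\Lambda(\zeta')=\zeta'^\perp-b\varphi(p)-\varphi'(p)(\zeta'^\parallel-bp)$, and let $\hat g=g^\perp-\varphi'(p)g^\parallel$. Then $\Lambda(\zeta)=\nu cq+\tilde\eta$ and $\Lambda(\mathcal T\zeta)=U\Lambda(\zeta)-V\hat g$. Taylor expansion of $\xi_i^\perp=\varphi(\xi_i^\parallel,x_i^\perp)$ gives

$$P\Lambda(\zeta)-M\hat g=\xi^\perp-\mathbf 1\varphi(p)-\varphi'(p)(\xi^\parallel-\mathbf 1p)=\omega\mathbf 1_AG(p)E_2+O(\omega^2).$$

Eliminating $\hat g$, we obtain

$$\Lambda(\mathcal T\zeta)=\tilde U\Lambda(\zeta)+\omega VM^{-1}\mathbf 1_AG(p)E_2+O(\omega^2). \tag{3.10}$$

By (3.9), $p^+-p=O(\theta\omega)$ and $\eta^+=O(\omega)$. Therefore

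$$\Lambda(\zeta^+)-(\nu cq^++\tilde\eta^+)=b\big(\varphi(p^+)-\varphi(p)-\varphi'(p)(p^+-p)\big)+\big(\varphi'(p^+)-\varphi'(p)\big)\eta^+=O(\theta\omega^2).$$

Apply $\ell^\top$ to (3.9) and $\tilde\ell^\top$ to (3.10). Since $\nu\kappa_1=\kappa_2/\nu=\kappa$, we get the stated formula for $(p^+,q^+)$.

If $n=1$, then $\eta=\tilde\eta=0$ identically. Otherwise $\theta\le1$. Applying $I-b\ell^\top$ to (3.9) and $I-c\tilde\ell^\top$ to (3.10) gives

$$\|\eta^+\|,\|\tilde\eta^+\|\le(1-\theta\tau_0)K\omega+\theta K_0\omega+O(\theta\omega^2),$$

where $K_0$ does not depend on $K$. Take $K=(K_0+1)/\tau_0$. $\square$

A *trap* for (3.6) is a pair of nonempty compact sets $\mathcal N_0\subset\mathcal N\subset\mathcal D$ with the following property for some $t_*>0$. Every solution starting in $\mathcal N_0$ stays in $\operatorname{int}\mathcal N$ on $[0,t_*]$ and lies in $\operatorname{int}\mathcal N_0$ at time $t_*$.

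**Lemma 3.2.** *Let $(\mathcal N_0,\mathcal N)$ be a trap, and let $\omega$ be sufficiently small. Any sequence of steps (3.8) that starts with $(p,q)\in\mathcal N_0$ and $\|\eta\|,\|\tilde\eta\|\le K\omega$ satisfies the hypotheses of Lemma 3.1 at every step.*

*Proof.* By Lemma 3.1, $(p^k,q^k)$ is an Euler approximation of (3.6), with time steps $\theta_k\kappa\omega$ and error $O(\omega)$ per unit time, for as long as it stays in $\mathcal N$. The discrete Gronwall inequality keeps it within $O(\omega)$ of the exact solution up to the first index, if any, at which the elapsed time reaches $t_*$. By compactness, it stays in $\mathcal N$ until that index and then lies in $\mathcal N_0$. Repeat the argument from there. $\square$

## 4 A Growing Oscillation for Every Nonquadratic Kernel

Take orthonormal vectors $e_1,e_2\in L$ and $f_1,f_2\in L^\perp$. Write $p=p_1e_1+p_2e_2+w$ with $w\perp e_1,e_2$, and $q=q_1f_1+q_2f_2$. Let

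$$F=F_0+\varepsilon^jF_1,\qquad F_0p=p_1f_1+mp_2f_2,$$

where $m,j\in\{1,2\}$. Dropping the terms with $\rho$ in (3.6), and replacing $(p,q)$ by $\varepsilon(p,q)$, gives the following equation for $u=(p,q)$:

$$\dot p=F^\top q,\qquad\dot q=-\varepsilon^{-1}G(\varepsilon p)F\chi(\varepsilon p). \tag{4.1}$$

As $\varepsilon\to0$ it becomes $\dot u=Su:=(F_0^\top q,-F_0p)$. In the complex coordinates $a_l=p_l-\mathrm iq_l$, the flow of $S$ is the rotation

$$R_t(a_1,a_2,w)=(e^{\mathrm it}a_1,e^{\mathrm imt}a_2,w).$$

The average of a vector field $Y$ is $\bar Y(u)=\frac1{2\pi}\int_0^{2\pi}R_{-t}Y(R_tu)\,dt$. It commutes with $R_t$. We also define the quadratic form $\Theta(u)=T(p,F_0p,f_1)$.

**Proposition 4.1.** *One can choose the origin, $L$, the vectors $e_l,f_l$, the data $m,j,F_1$, and a point $u^*=(a^*,0)$ so that the following statements hold, where $(p^*(t),q^*(t))=R_tu^*$.*

*(i) There are polynomial maps $\Gamma$ and $Y$ such that $\tilde u=u-\varepsilon\Gamma(u)$ transforms (4.1) into $\dot{\tilde u}=S\tilde u+\varepsilon^jY(\tilde u)+o(\varepsilon^j)$, uniformly on bounded sets.*

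*(ii) $\bar Y(u^*)=\lambda u^*$ for some $\lambda>0$.*

*(iii) $F_0p^*(t)\ne0$ and $q^*(t)\ne0$ for all $t$.*

*(iv) Let $(p(t),q(t))=R_tu$. Suppose that $\langle u^*,u\rangle\ge0$, and that $\langle e,p(t)\rangle\le0$ whenever $e\in L$ and $t$ maximizes $\langle e,p^*(\cdot)\rangle$. Then $u\in\mathbb R\,Su^*$.*

*(v) The mean $\mu$ of $\Theta(R_tu^*)$ over a period is nonzero.*

Property (ii) is the gain of energy. Property (iv) will let us confine the oscillation, and (v) will displace its time average. In (iv), the vectors $e\perp e_1,e_2$ already force $w=0$. Hence (iv) needs to be checked only in the coordinates $a$.

### 4.1 A dichotomy for the third derivative

For an orthonormal frame $(e_1,e_2,f_1,f_2)$, define

$$\begin{aligned}\alpha&=T(e_1,e_1,e_2)-T(f_1,f_1,e_2)-2T(e_1,f_1,f_2),\\ \beta&=T(e_1,e_1,e_2)-T(e_1,f_1,f_2),\\ \mu_0&=\tfrac12\alpha\,T(e_1,f_1,f_1)-\beta\,T(e_2,f_2,f_1).\end{aligned}$$

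**Lemma 4.2.** *If $d\ge4$ and the polynomial $T(x,x,x)$ is not divisible by $|x|^2$, then some frame has $\alpha>0>\beta$ and $\mu_0\ne0$.*

*Proof.* Extend $T$ complex trilinearly. Put $\mathbf e=e_1+\mathrm if_1$ and

$$N=T(\mathbf e,\mathbf e,\mathbf e),\qquad Z=T(\mathbf e,\mathbf e,e_2+\mathrm if_2),\qquad\tau=T(e_1,e_1,e_2)+T(f_1,f_1,e_2).$$

Then $\alpha=\operatorname{Re}Z$ and $\beta=(\alpha+\tau)/2$. We first show that none of $N,Z,\tau$ vanishes on all frames.

Suppose that $N\equiv0$. Then the cubic vanishes at $(\pm\mathrm i|x'|,x')$ for all $x'\in\mathbb R^{d-1}$. Divide it by $|x|^2$ as a polynomial in the first coordinate. The remainder has degree at most one in that coordinate and has two roots for each $x'\ne0$. It is therefore zero, contrary to the hypothesis.

Suppose that $Z\equiv0$. Replacing $f_2$ by $-f_2$ shows that $T(\mathbf e,\mathbf e,e)=0$ for every real $e\perp e_1,f_1$. Hence $N$ is unchanged when $e_1$ is rotated within $f_1^\perp$, or $f_1$ within $e_1^\perp$. Two half-turns carry $\mathbf e$ to $-\mathbf e$. Thus $N\equiv-N$, which we have excluded.

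Suppose that $\tau\equiv0$. For each unit vector $e$, the form $T(\cdot,\cdot,e)$ has trace zero on every plane in $e^\perp$. Since $\dim e^\perp\ge3$, it vanishes on $e^\perp$. Thus $T(x,x,x)$ is constant on the unit sphere. It is odd, so $T=0$, a contradiction.

The frames form a real analytic manifold. It is either connected or has two components, exchanged by $f_2\mapsto-f_2$. Since $N$ and $\tau$ do not involve $f_2$, there is a component on which none of $N,Z,\tau$ vanishes identically. By analyticity, some frame has $NZ\tau\ne0$.

Now replace $\mathbf e$ by $e^{\mathrm it}\mathbf e$. Then $\tau$ is unchanged and $\alpha=\operatorname{Re}(e^{2\mathrm it}Z)$. On an interval of $t$, the number $\alpha$ lies strictly between $0$ and $-\tau$, so $\alpha\beta<0$. Also, $\mu_0$ is a trigonometric polynomial in $t$ whose coefficient of $e^{5\mathrm it}$ is $-ZN/32\neq0$. We can therefore choose $t$ in this interval with $\mu_0\ne0$. Reversing both $e_2$ and $f_2$, if necessary, gives $\alpha>0>\beta$. $\square$

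For example, the entropy on $\mathbb R^4$ at the point $\mathbf 1$ has $T(x,x,x)=-\sum_lx_l^3$. The frame

$$e_1=\tfrac17(6,2,-3,0),\quad e_2=\tfrac17(2,3,6,0),\quad f_1=\tfrac17(3,-6,2,0),\quad f_2=(0,0,0,1)$$

gives $\alpha=12/343$, $\beta=-138/343$ and $\mu_0\neq0$.

### 4.2 The first case: frequencies 1 and 2

Suppose that, at some point of $\Omega'$, the cubic form of $\nabla^3h$ is not divisible by the quadratic form of $\nabla^2h$. Take this point as the origin and take the frame from Lemma 4.2. Set $L=\{f_1,f_2\}^\perp$, $m=2$, $j=1$, and

$$\lambda=\frac{\alpha\sqrt{|\beta|}}{4\sqrt2},\qquad F_1p=\lambda(p_1f_1-p_2f_2),\qquad a^*=\big(\sqrt\alpha,\ \sqrt{|\beta|}\,e^{\mathrm i\pi/4}\big).$$

*Proof of Proposition 4.1 in this case.* By (3.3), statement (i) holds with $\Gamma=0$ and

$$Y=(\mathrm i\lambda a_1-\mathrm iQ_1,\ -\mathrm i\lambda a_2-\mathrm iQ_2,\ 0),$$

where

$$Q_1=\tfrac12T(p,p,e_1)-T(p,F_0p,f_1),\qquad Q_2=T(p,p,e_2)-T(p,F_0p,f_2).$$

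Let $w=0$. Along $R_t$, the only quadratic monomial in $p_1,p_2$ that contains frequency $1$ is $p_1p_2$. The only one that contains frequency $2$ is $p_1^2$. Their coefficients in $Q_1$ and $Q_2$, respectively, are $\alpha$ and $\beta$. Therefore

$$\bar Y(a,0)=\Big(\mathrm i\lambda a_1-\frac{\mathrm i\alpha}4\bar a_1a_2,\ \ -\mathrm i\lambda a_2-\frac{\mathrm i\beta}4a_1^2,\ \ 0\Big). \tag{4.2}$$

At $a^*$ the two quadratic terms, including their signs, equal $\lambda(1-\mathrm i)a_1^*$ and $\lambda(1+\mathrm i)a_2^*$. This proves (ii).

Next,

$$p^*(t)=\big(\sqrt\alpha\cos t,\ \sqrt{|\beta|}\cos(2t+\tfrac\pi4)\big),\qquad q^*(t)=-\big(\sqrt\alpha\sin t,\ \sqrt{|\beta|}\sin(2t+\tfrac\pi4)\big).$$

These formulas give (iii). They also give $\mu=\mu_0\ne0$, which is (v).

The hypotheses of (iv) are unchanged when a multiple of $Su^*$ is added to $u$. We may thus assume that

$$p(t)=\big(k_1\cos t,\ k_2\cos(2t+\tfrac\pi4)+k_3\sin(2t+\tfrac\pi4)\big).$$

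The choices $e=e_1$ and $e=e_2$ give $k_1,k_2\le0$. Since $\langle u^*,u\rangle=\sqrt\alpha\,k_1+\sqrt{|\beta|}\,k_2\ge0$, both numbers vanish. For $e=e_1\pm\epsilon e_2$ with small $\epsilon>0$, the maximizers are near $t=0$, where $\sin(2t+\pi/4)>0$. Hence $\pm k_3\le0$, and $u=0$. $\square$

With $\alpha\beta<0$, the field (4.2) has the form of the explosive instability of resonant waves [17].

### 4.3 The second case: equal frequencies

It remains to consider kernels for which divisibility holds throughout $\Omega'$. Writing subscripts on $h$ for partial derivatives, this means that

$$h_{ikl}=v_ih_{kl}+v_kh_{il}+v_lh_{ik} \tag{4.3}$$

for a nowhere vanishing vector field $v$. This case does occur, for instance for $h(x)=-\sqrt{1-|x|^2}$. Condition (4.3) is the classical Maschke–Pick–Berwald condition for the graph of $h$ to be a quadric [12]. We derive directly the consequences that we need.

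Take any point of $\Omega'$ as the origin. Let $e_1=v(0)/|v(0)|$, complete the frame arbitrarily, and let $L=\{f_1,f_2\}^\perp$. In expansions at the origin, $v$ means $v(0)$.

**Lemma 4.3.** *$G(p)$ is a scalar multiple of the identity. Identifying it with that scalar, we have*

$$G(p)\chi(p)=p-\tfrac12|p|^2v+\tfrac12(v\cdot p)|p|^2v+o(|p|^3).$$

*Proof.* Let $H=\nabla^2h$. Contracting (4.3) with $H^{-1}$ gives $v=\nabla\psi$, where $\psi=\frac1{d+2}\log\det H$. For $e\in L$, (4.3) also gives

$$\partial_e(H^{-1})=-(v\cdot e)H^{-1}-H^{-1}ve^\top-ev^\top H^{-1}.$$

The last two terms have zero $\perp\perp$ block. By (3.2), $G=e^\psi I$ along $L$.

Differentiate (4.3), substitute (4.3) into the result, and evaluate at the origin. With $W=\nabla^2\psi(0)-vv^\top$, we get

$$\begin{aligned}h_{iklr}={}&2(v_iv_k\delta_{lr}+v_iv_l\delta_{kr}+v_iv_r\delta_{kl}+v_kv_l\delta_{ir}+v_kv_r\delta_{il}+v_lv_r\delta_{ik})\\&+W_{ir}\delta_{kl}+W_{kr}\delta_{il}+W_{lr}\delta_{ik}.\end{aligned}$$

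The second line must be symmetric in all four indices. For $i\ne k$, the index strings $iikk$ and $kkii$ give $W_{kk}=W_{ii}$. The strings $iiik$ and $iiki$ give $3W_{ik}=W_{ik}$. Thus $W=k_0I$ for some $k_0$, and

$$e^{\psi(x)}=1+v\cdot x+(v\cdot x)^2+\tfrac{k_0}2|x|^2+o(|x|^2).$$

The fourth-order Taylor polynomial of $h$ is $\frac12|x|^2(1+v\cdot x+(v\cdot x)^2)+\frac{k_0}8|x|^4$. For $x\in L$ and $X=e^{\psi(x)}x$, differentiation yields

$$p=\nabla h(x)^\parallel=X+\tfrac12|X|^2v+o(|x|^3).$$

Inverting this relation proves the lemma. $\square$

Set $m=1$ and $j=2$, and identify both $\operatorname{span}(e_1,e_2)$ and $L^\perp$ with $\mathbb R^2$. With $\hat p=(p_1,p_2)$, choose

$$\lambda=\frac{|v|^2}{24},\qquad F_1p=\Delta\hat p,\qquad\Delta=\lambda\begin{pmatrix}-1&-\sqrt2\\-\sqrt2&1\end{pmatrix},\qquad a^*=(1,e^{-\mathrm i\pi/4}).$$

*Proof of Proposition 4.1 in this case.* By Lemma 4.3, equation (4.1) is $\dot u=Su+\varepsilon Q+\varepsilon^2Q'+o(\varepsilon^2)$. In the components $(p,q)$,

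$$Q=\big(0,\ \tfrac12|p|^2v\big),\qquad Q'=\big(\Delta q,\ -\Delta\hat p-\tfrac12(v\cdot p)|p|^2v\big).$$

Define

$$\Gamma(u)=\Big(\big(\tfrac16|\hat p|^2+\tfrac13|q|^2+\tfrac12|w|^2\big)v,\ \ -\tfrac13(\hat p\cdot q)v\Big).$$

Differentiation gives

$$D\Gamma(u)Su-S\Gamma(u)=Q,\qquad D\Gamma(u)Q=|p|^2\big(\tfrac13(v\cdot q)v,\ -\tfrac16(v\cdot p)v\big).$$

Hence (i) holds with $Y=Q'-D\Gamma\,Q$. The $w$-component of $Y$ is zero, and its $a$-component is $\mathrm i\Delta a+\frac{\mathrm i}3|p|^2(v\cdot\bar a)v$. Along $R_t$, the coefficient of $e^{2\mathrm it}$ in $|p|^2$ is $(a_1^2+a_2^2)/4$. The $a$-component of $\bar Y$ is therefore

$$\mathrm i\Delta a+\frac{\mathrm i}{12}(a_1^2+a_2^2)(v\cdot\bar a)v .$$

At $a^*$ these two terms are $\lambda(-1-2\mathrm i,\,e^{-\mathrm i\pi/4})$ and $\lambda(2+2\mathrm i,\,0)$. Their sum is $\lambda a^*$, which proves (ii).

The curve $p^*(t)=(\cos t,\cos(t-\pi/4))$ is a nondegenerate ellipse, and $q^*=\dot p^*$. This gives (iii). By (4.3), $\Theta(u)=|v|p_1^2$, so $\mu=|v|/2$. This gives (v).

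For (iv), let $c_t=(\cos t,\sin t)^\top$. Write $p^*(t)=\Pi c_t$ and $p(t)=\Pi Jc_t$, where $\Pi$ and $J$ are real $2\times2$ matrices and $\Pi$ is invertible. The choice $e=\Pi^{-\top}c_t$ gives $c_t^\top Jc_t\le0$ for all $t$. Thus $J+J^\top\preceq0$. Since $\langle u^*,u\rangle=\operatorname{tr}(\Pi^\top\Pi J)\ge0$, we get $J+J^\top=0$. Hence $p(\cdot)$ is a multiple of $\dot p^*(\cdot)$, and $u\in\mathbb R\,Su^*$. $\square$

## 5 The Complete Construction

Fix the data of Proposition 4.1. Three small parameters remain, and they are chosen in the order $r$, $\varepsilon$, $\omega$.

### 5.1 Confining the oscillation

Let $\mathcal K\subset L$ be the convex hull of the curve $p^*$. It contains the mean of this curve, which is $0$. Define

$$\rho_r(x)=5r^{1/4}-\tfrac12r^{-7/4}\operatorname{dist}(x,\mathcal K)^2,\qquad\rho(x)=\varepsilon^{1+j}\rho_r(x/\varepsilon). \tag{5.1}$$

For small $\varepsilon$, this $\rho$ meets the requirements of Section 3.1.

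Let $\mathcal O=\{R_tu^*:t\in\mathbb R\}$, and let $\mathcal O_r$ be its closed $r$-neighborhood. By (iii), there is $q_0>0$ such that, for all small $r$,

$$|q|\ge q_0,\qquad|F_0p|\ge q_0,\qquad0<\rho_r(p)\le5r^{1/4}\qquad\text{on }\mathcal O_{3r}. \tag{5.2}$$

On this set, the terms with $\rho$ add $\varepsilon^j(W_r(u)+O_r(\varepsilon))$ to the right side of (4.1), where

$$W_r(p,q)=\big(|q|\nabla\rho_r(p),\ -\rho_r(p)q/|q|\big).$$

**Lemma 5.1.** *For all sufficiently small $r$ and all unit vectors $u\perp Su^*$,*

$$\big\langle(\bar Y+\bar W_r)(u^*+ru),\ u\big\rangle<0 .$$

*Proof.* Let $(p(t),q(t))=R_tu$. For $x\in L$ and $x'\in\mathcal K$, the projection inequality gives

$$\langle\nabla\rho_r(x),x-x'\rangle\le-r^{-7/4}\operatorname{dist}(x,\mathcal K)^2 .$$

Apply this with $x=p^*(t)+rp(t)$ and $x'=p^*(t)$. By (ii) and (5.2), the expression in the lemma is at most

$$\lambda\langle u^*,u\rangle+O(r^{1/4})-\frac{q_0\,r^{-11/4}}{2\pi}\int_0^{2\pi}\operatorname{dist}\big(p^*(t)+rp(t),\mathcal K\big)^2dt. \tag{5.3}$$

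Suppose that (5.3) is nonnegative along a sequence with $r\to0$ and $u\to u_0$. Then $\langle u^*,u_0\rangle\ge0$, and $u_0$ is a unit vector orthogonal to $Su^*$. By (iv), there are a unit vector $e\in L$ and a maximizer $t_0$ of $\langle e,p^*(\cdot)\rangle$ such that the $p$-component of $R_{t_0}u_0$ has inner product $3\epsilon>0$ with $e$.

For $t$ near $t_0$, and far enough along the sequence,

$$\operatorname{dist}\big(p^*(t)+rp(t),\mathcal K\big)\ge\langle e,\,p^*(t)+rp(t)-p^*(t_0)\rangle\ge2\epsilon r-O(|t-t_0|^2).$$

This is at least $\epsilon r$ on an interval of length proportional to $\sqrt r$. The integral in (5.3) is therefore at least a fixed positive multiple of $r^{5/2}$. Thus (5.3) tends to $-\infty$, a contradiction. $\square$

We use the first-order averaging theorem [14, Chapter 2] in the following form. Let $X(t,u)$ be continuous, bounded, periodic in $t$, and Lipschitz in $u$ on a region, with time average $\bar X$. As $\epsilon\to0$, solutions of $\dot u=\epsilon(X(t,u)+o(1))$ and $\dot u=\epsilon\bar X(u)$ that start $o(1)$ apart stay $o(1)$ apart for $0\le t\le1/\epsilon$. This holds uniformly, provided that the averaged solutions keep a fixed distance from the boundary of the region. The two $o(1)$ perturbations are absorbed by Gronwall's inequality.

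**Lemma 5.2.** *For each sufficiently small $r$, the pair $(\varepsilon\mathcal O_r,\varepsilon\mathcal O_{2r})$ is a trap for (3.6) for all sufficiently small $\varepsilon$.*

*Proof.* By (5.2) and (3.3), $\varepsilon\mathcal O_{2r}\subset\mathcal D$. Up to a rotation $R_t$, a point at distance $r'$ from $\mathcal O$ has the form $u^*+r'u$ with $u$ a unit vector orthogonal to $Su^*$. By continuity, the inequality in Lemma 5.1 also holds at these points when $r'$ is near $r$.

Consequently, along the flow of $\bar Y+\bar W_r$, the distance to $\mathcal O$ decreases at a positive rate whenever it is near $r$. This flow preserves $\mathcal O_r$. At time one it maps $\mathcal O_r$ into $\mathcal O_{r_1}$ for some $r_1<r$.

For the rescaled equation (3.6), statement (i) shows that $\hat u(t)=R_{-t}\tilde u(t)$ satisfies

$$\dot{\hat u}=\varepsilon^j\big(R_{-t}(Y+W_r)(R_t\hat u)+o(1)\big).$$

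The tubes are invariant under $R_t$, and $u=\tilde u+O(\varepsilon)$. By averaging, solutions starting in $\mathcal O_r$ stay in $\operatorname{int}\mathcal O_{2r}$ until $t_*=\varepsilon^{-j}$, and lie in $\operatorname{int}\mathcal O_r$ at that time. $\square$

### 5.2 The iterates and their averages are not feasible

*Proof of Theorem 2.2.* Take the sets of Section 3.1, with $\rho$ from (5.1). Since $\rho(0)>0$, the origin lies in $(\operatorname{int}C_A)\cap C_B$. Put $\delta_0=\varepsilon^2|\mu|/8$, and require $5r^{1/4}\le|\mu|/4$. By (3.4),

$$|Fx^\parallel|\le5\varepsilon^2r^{1/4}\le2\delta_0\qquad\text{for }x\in C_A\cap C_B. \tag{5.4}$$

Let $\mathcal Z$ be the nonempty open set of states with $(p,q)\in\operatorname{int}(\varepsilon\mathcal O_r)$ and $\|\eta\|,\|\tilde\eta\|<K\omega$. By Lemmas 5.2 and 3.2, every sequence of steps (3.8) from $\mathcal Z$ remains in the compact set

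$$\mathcal X=\{\zeta:\ (p,q)\in\varepsilon\mathcal O_{2r},\ \|\eta\|,\|\tilde\eta\|\le K\omega\}.$$

*The iterates.* For small $\varepsilon$, and then small $\omega$, Lemma 3.1 and (5.2) give

$$|F(x_i^k)^\parallel|\ge\varepsilon q_0/2\ge6\delta_0. \tag{5.5}$$

*The averages.* We use the rescaled variable $u\in\mathcal O_{2r}$ and write $x=\chi(\varepsilon p)$. By (3.3) and (3.6),

$$\dot q_1=-\varepsilon^{-1}(Fx)_1-\varepsilon\Theta(u)+O(\varepsilon r^{1/4})+O(\varepsilon^2),\qquad\dot u=Su+O_r(\varepsilon).$$

Let $\Theta_1(u)=\frac1{2\pi}\int_0^{2\pi}t\,\Theta(R_tu)\,dt$. Integration by parts gives

$$D\Theta_1(u)Su=\Theta(u)-\frac1{2\pi}\int_0^{2\pi}\Theta(R_tu)\,dt=\Theta(u)-\mu+O(r).$$

Thus the polynomial $\Sigma(u)=\varepsilon q_1+\varepsilon^2\Theta_1(u)$ satisfies

$$\dot\Sigma=-(Fx)_1-\varepsilon^2\mu+O(\varepsilon^2r^{1/4})+O_r(\varepsilon^3).$$

By Lemma 3.1,

$$\Sigma(u^{k+1})-\Sigma(u^k)=-\theta_k\kappa\omega\Big(\big(F(x_i^k)^\parallel\big)_1+\varepsilon^2\mu+O(\varepsilon^2r^{1/4})+O_r(\varepsilon^3)+O_{r,\varepsilon}(\omega)\Big).$$

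Choose $r$, then $\varepsilon$, then $\omega$, so that the three error terms total at most $2\delta_0$. Sum over $k$. Since $\Sigma$ is bounded on $\mathcal O_{2r}$, the condition $\sum_k\theta_k=\infty$ implies

$$\liminf_{k\to\infty}|F(\bar x_i^k)^\parallel|\ge6\delta_0. \tag{5.6}$$

*Nearby problems.* The unique minimizer of $h-\langle\iota,\cdot\rangle$ over a compact convex set $C\subset\Omega$ depends continuously on $(\iota,C)$. Hence there is an open Hausdorff neighborhood $\mathcal P$ of $(C_A,C_B)$ such that the map $\mathcal T'$ and the outputs $x_i'$ of every pair in $\mathcal P$ satisfy

$$|\mathcal T'\zeta-\mathcal T\zeta|<\omega^2,\qquad|F(x_i'-x_i)^\parallel|<\delta_0\qquad\text{for all }\zeta\in\mathcal X, \tag{5.7}$$

with all inputs in $\operatorname{int}\operatorname{dom}h^*$. After shrinking $\mathcal P$, each of its pairs also satisfies $(\operatorname{int}C_A')\cap C_B'\ne\emptyset$. By compactness and (5.4), we may further assume that $|Fx^\parallel|\le3\delta_0$ on $C_A'\cap C_B'$.

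By (5.7), iteration (2.2) for such a pair consists of steps (3.8) for the original pair. Estimates (5.5)–(5.7) then show that $|Fx^\parallel|\ge4\delta_0$ at all its outputs, and eventually at their averages. The theorem follows with $\delta=\delta_0/\|F\|$. $\square$

*Proof of Theorem 1.1.* If $h$ is quadratic with Hessian $H$, then BDRS is the ordinary Douglas–Rachford method for $H^{-1}A$ and $H^{-1}B$ in the inner product $\langle\cdot,H\cdot\rangle$. It converges by [8].

If $\nabla^3h$ vanishes on $\operatorname{int}\operatorname{dom}h$, then $h$ is quadratic there, and essential smoothness forces $\operatorname{dom}h=\mathbb R^d$. Thus Theorem 2.2 applies to every nonquadratic $h$. Apply it to BDRS with $\gamma=1$. Polytopes are dense in the Hausdorff metric, so $\mathcal P$ contains a pair of polytopes.

When $f=0$, the resolvents do not depend on $\gamma_k$, and the assertion follows. For general $f$, the resolvent of $A$ minimizes $h+\gamma f-\langle\iota,\cdot\rangle$ over $C_A$. It converges to the resolvent for $f=0$ as $\gamma\to0$, uniformly on compact sets. The strict inequalities (5.7), and the condition on the inputs, therefore persist for all $\gamma$ below some $\gamma_f>0$. The last paragraph of the preceding proof applies unchanged. $\square$

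## 6 Constraints That Exclude the Local Counterexamples

The construction relies on the variation of $G$ along $L$. For the entropy and the constraint $X^\top\mathbf 1=c$, this variation is absent. The normal directions are the matrices $\mathbf 1v^\top$, and the inverse Hessian evaluates on them to $\sum_{i,l}X_{il}v_l^2=\sum_lc_lv_l^2$. The next result shows that constancy of $G$ rules out arbitrarily small counterexamples, whatever the other operator is.

**Proposition 6.1.** *Let $L$ be an affine subspace, $B=\partial\mathbb I_L$, and $x^*\in L\cap\operatorname{int}\operatorname{dom}h$. Suppose that, near $x^*$, the kernel is $C^3$ with positive definite Hessian, and that $G=(((\nabla^2h)^{-1})_{\perp\perp})^{-1}$ is constant along $L$. Then there is $\delta>0$, depending only on $h$, $L$ and $x^*$, with the following property. Let $A$ be maximal monotone, $q^*\in A(x^*)\cap L^\perp$, and $\gamma>0$. Along every well-defined BDRS orbit with*

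$$|\nabla h(z^0)-\nabla h(x^*)+\gamma q^*|<\delta,$$

*the sequence $x^k$ converges to a solution of (1.1).*

*Proof.* Put $w^k=\nabla h(z^k)-\nabla h(x^k)+\gamma q^*\in L^\perp$. Suppressing $k$, the iteration reads

$$\nabla h(x)-\nabla h(y)-w\in\gamma(A(y)-q^*),\qquad w^+-w=\nabla h(y)-\nabla h(x^+).$$

Monotonicity gives

$$\langle\nabla h(y)-\nabla h(x^*),y-x^*\rangle\le\langle\nabla h(x)-\nabla h(x^*)-w,\ y-x^*\rangle. \tag{6.1}$$

The kernel is convex, and strongly convex near $x^*$. Hence $y-x^*$ is small whenever $x-x^*$ and $w$ are small, uniformly in $A$ and $\gamma$. So is $x^+-x^*$, since $x^+$ is the Bregman projection of $y$ onto $L$. Likewise, $x^0-x^*$ and $w^0$ are small when $\delta$ is small.

Let $y^\perp$ be the normal component of $y-x^*$. The three-point identity and (6.1) yield

$$D_h(x^*,x^+)+D_h(x^+,y)=D_h(x^*,y)\le D_h(x^*,x)-D_h(y,x)-\langle w,y^\perp\rangle .$$

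As in (3.2), we have $w^+-w=Gy^\perp+O(|y^\perp|^2)$. Also, $D_h(x^+,y)=\frac12\langle y^\perp,Gy^\perp\rangle+o(|y^\perp|^2)$ as $(x,w)\to(x^*,0)$. Therefore $\mathcal E=D_h(x^*,x)+\frac12\langle w,G^{-1}w\rangle$ satisfies

$$\mathcal E^+-\mathcal E\le-D_h(y,x)+o(|y^\perp|^2)\le-\tfrac12D_h(y,x)$$

near $(x^*,0)$, because $|y^\perp|\le|y-x|$.

For small $\delta$ the orbit thus stays in this neighborhood, and $y^k-x^k\to0$. Let $(\bar x,\bar w)$ be a cluster point. Since the graph of $A$ is closed, $\bar q=q^*-\bar w/\gamma$ belongs to $A(\bar x)\cap L^\perp$. Apply the same descent inequality with $(\bar x,\bar q)$ in place of $(x^*,q^*)$. The new energy tends to zero along a subsequence and is eventually nonincreasing. Hence $x^k\to\bar x$. $\square$

## 7 Conclusions

In dimension at least four, the only $C^4$ kernels for which BDRS converges unconditionally are those for which it is the classical Douglas–Rachford method. This answers the question of [9] as far as requirements on the kernel are concerned. No admissible scheme escapes the counterexamples, and neither relaxation nor ergodic averaging repairs them.

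A convergent Bregman splitting must therefore restrict the problem or the initialization, as in [6, 7, 10] and Proposition 6.1, or leave the admissible class. The Bregman ADMM of Wang and Banerjee [16] does the latter, since it corrects its multiplier by a difference of primal points.

Our examples are trapped oscillations. We do not claim that they are exactly periodic, and we give no numerical values for $r$, $\varepsilon$ and $\omega$. The argument needs two oscillating modes and does not cover $d\le3$. It would be interesting to classify the kernels in dimensions two and three, and to find all constraints for which the conclusion of Proposition 6.1 holds.

## AI Usage Disclosure

The results and the text were produced by an AI system. No proof relies on computer calculation.
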